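# The Least Exact Penalty for Convex Relaxations over Stiefel Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear penalty with a large weight can make a convex relaxation of an orthogonality-constrained problem exact. We ask for the least weight that *any* relaxation of a given size can achieve, allowing arbitrary auxiliary variables. For $n\times m$ matrices with $m=o(n)$, and polynomially many semidefinite blocks of order $b+1\gg\log n$, the answer is asymptotically

$$2a\,\theta(b/n)+(2a+\ell)\,\theta(b/m),\qquad \theta(\beta)=\frac{1+\beta}{2\sqrt\beta},$$

with $\theta(\beta)=1$ for $\beta\ge1$. Here $a$ and $\ell$ bound the quadratic and linear parts of the objective in spectral norm. For blocks of linear order, a smaller weight requires exponentially many blocks, and we determine the exact exponent.

## 1 Introduction

Let $n>m$, and let $F:\mathbb R^{n\times m}\times\mathbb S_n\to\mathbb R$ be convex and possibly non-smooth. We study the problem

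$$\underset{P\in\mathbb R^{n\times m}}{\text{minimize}}\quad F(P,PP^\top)\qquad\text{subject to}\quad P^\top P=I_m. \tag{1}$$

Examples include spectral clustering, sparse principal component analysis and max-min discriminant analysis. The paper [Zohrizadeh *et al.*, 2019] replaces $PP^\top$ by a variable $X$, relaxes the non-convex equations, and adds a penalty $-\mu\langle P,\check P\rangle$ centered at the current iterate $\check P$. It proposes a semidefinite programming (SDP) relaxation and a cheaper convex quadratic one. In its experiments, the cheaper relaxation needs a larger $\mu$ to return feasible points. Since $1/\mu$ acts as a step size, it is natural to ask how much of this loss a better relaxation could avoid.

Existing results give sufficient penalties for particular relaxations. The paper [Madani *et al.*, 2022] develops the convex quadratic relaxation for general quadratic programs. In [Tang *et al.*, 2026], the Shor relaxation over the Stiefel manifold is shown to be exact when the linear term is large enough. We know of no lower bound on the penalty that holds for all relaxations of a given size.

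The closest lower bounds concern approximation of the semidefinite cone. Extending [Fawzi, 2021], the paper [Song and Parrilo, 2023] shows that a constant-factor approximation needs $\exp(c\min\{\sqrt n,n/b\})$ blocks of order $b$. This gives no information when $b$ is proportional to $n$. That paper also proves exponential bounds for formulations that only impose semidefiniteness on a list of subspaces, using a random test matrix and a union bound. We use the same device. Such subspace formulations also appear in [Zheng *et al.*, 2021], and [Tropp, 2015a] uses duality to place all well-conditioned matrices in a finitely generated cone.

### 1.1 Contributions

We study exactness instead of approximation, and obtain matching bounds with sharp constants while allowing auxiliary variables. Theorem 1 gives the optimal penalty at polynomial size. It shows that relaxing $P^\top P=I_m$ and $X=PP^\top$ separately, each on random subspaces, is asymptotically optimal when $m=o(n)$. Theorem 2 gives the exact exponential cost of a smaller penalty.

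The lower bound has two main steps. First, differentiating an exact relaxation at a generic point of the manifold removes its auxiliary variables. This uses the conic factorizations of [Gouveia *et al.*, 2013] in the square-root form of [Scheiderer, 2021]; a related dimension count appears in [Li and Shu, 2026]. Second, the costs of the two non-convex equations add. This rests on the threshold for outlying eigenvalues of spiked random matrices [Baik *et al.*, 2005; Benaych-Georges and Nadakuditi, 2011].

### 1.2 Notation

We write $\mathbb S_d$ and $\mathbb S_d^+$ for the symmetric and positive semidefinite matrices of order $d$, and $\mathcal S_{n,m}$ for the feasible set of (1). The spectral norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\mathcal C^*$ is the dual of a cone $\mathcal C$. All projectors are orthogonal. The letters $c,C$ denote positive absolute constants. Define

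$$\mathcal B_d(t)\triangleq\{tI_d+W \mid W\in\mathbb S_d,\ \|W\|\le1\},\qquad 
\theta(\beta)\triangleq\begin{cases}\dfrac{1+\beta}{2\sqrt\beta},&0<\beta\le1,\\[1mm] 1,&\beta\ge1.\end{cases}$$

A list of subspaces *generates* a quadratic form, or its matrix, if the form is a sum of squares $\langle v,\cdot\rangle^2$ with each $v$ in one of the subspaces.

## 2 Problem Formulation

Let $a\ge0$, $\ell>0$ and $L\triangleq2a+\ell$. Denote by $\mathcal F(a,\ell)$ the class of convex functions $F(P,X)$ whose subgradients $(G,M)$ all satisfy $\|G\|\le\ell$ and $\|M\|\le a$.

Fix $\check P\in\mathcal S_{n,m}$. Given a convex set $\mathcal R$ that contains $(P,PP^\top)$ for every $P\in\mathcal S_{n,m}$, the penalized relaxation is

$$\underset{(P,X)\in\mathcal R}{\text{minimize}}\quad F(P,X)-\mu\langle P,\check P\rangle. \tag{2}$$

**Definition 1.** *The set $\mathcal R$ is exact at $\mu$ if, for every $F\in\mathcal F(a,\ell)$, problem (2) has an optimal solution $(Q,QQ^\top)$ with $Q\in\mathcal S_{n,m}$.*

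Rescaling $F$ shows that exactness persists when $\mu$ increases.

### 2.1 Convex Relaxation

**Definition 2.** *The set $\mathcal R$ is an $(N,b)$-relaxation if it is the projection onto $(P,X)$ of a set*

$$\{z=(P,X,y)\in\mathcal A\mid K_j(z)\succeq0,\ j=1,\dots,N\},$$

*where $\mathcal A$ is an affine subspace and each $K_j$ is an affine map into symmetric matrices of order at most $b+1$.*

The dimension of $y$ is unrestricted. The relaxation may depend on $\check P$, $\mu$, $a$ and $\ell$, but not on $F$. Second-order cone programs correspond to $b=1$, since a second-order cone of dimension $k$ can be represented by at most $k$ blocks of order two.

The relaxations of [Zohrizadeh *et al.*, 2019] have the special form

$$I_m-P^\top P\in\mathcal C,\qquad X-PP^\top\in\mathcal D,\qquad \operatorname{tr}X=m, \tag{3}$$

where $\mathcal C$ and $\mathcal D$ are convex cones. We will take each cone to consist of the matrices that are positive semidefinite on a list of subspaces of dimension at most $b$. Its dual then contains every matrix that the list generates.

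**Remark 1.** *If the lists for $\mathcal D$ and $\mathcal C$ have $\nu_1$ and $\nu_2$ members, then (3) is an $(m\nu_1+n\nu_2,\,b)$-relaxation. Indeed, let $p_1,\dots,p_m$ be the columns of $P$. Then $V^\top(X-PP^\top)V\succeq0$ holds exactly when there are matrices $Y_i$ with*

$$V^\top XV=\sum_{i=1}^mY_i,\qquad \begin{pmatrix}1&p_i^\top V\\ V^\top p_i&Y_i\end{pmatrix}\succeq0.$$

*The constraints for $\mathcal C$ are split in the same way over the rows of $P$.*

## 3 Penalization

We begin with a sufficient condition for relaxations of the form (3).

**Proposition 1.** *Let $t_1,t_2\ge1$ satisfy $a\mathcal B_n(t_1)\subseteq\mathcal D^*$ and $\mathcal B_m(t_2)\subseteq\mathcal C^*$. If $\mu>4a+\ell$ and*

$$\mu\ge2at_1+Lt_2,$$

*then (3) is exact at $\mu$. All optimal solutions of (2) have the same component $P=Q$, and $\|Q-\check P\|\le2L/\mu$.*

In particular, the SDP relaxation $(\mathcal C,\mathcal D)=(\mathbb S_m^+,\mathbb S_n^+)$ is exact for every $\mu>4a+\ell$. We take this value as the baseline.

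**Definition 3.** *Let $\mu^\star(N,b)$ be the infimum of the values $\mu>4a+\ell$ at which some $(N,b)$-relaxation is exact.*

If $\mu^\star$ exceeds the baseline, then by monotonicity no smaller positive weight works either.

**Theorem 1.** *Let $n\to\infty$, and let $m<n$, $a$, $\ell$, $b$ and $N$ vary arbitrarily subject to $N\ge n^4$ and $\log N=o(b)$. Then*

$$\mu^\star(N,b)\ge(1-o(1))\Big[2a\,\theta\Big(\frac b{n-m}\Big)+L\,\theta\Big(\frac bm\Big)\Big], \tag{4a}$$

$$\mu^\star(N,b)\le(1+o(1))\Big[2a\,\theta\Big(\frac bn\Big)+L\,\theta\Big(\frac bm\Big)\Big]. \tag{4b}$$

*The upper bound is attained by a relaxation (3) that has $O(mn^2\log n)$ blocks and does not depend on $\check P$. If $m=o(n)$ or $a=0$, the two bounds agree asymptotically.*

Thus, once there are $n^4$ blocks, increasing their number to $e^{o(b)}$ has no leading-order effect in these regimes. The next theorem gives the number needed to do better. For $\beta\in(0,1)$, $p\in(0,1-\beta)$ and $t>1$, define

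$$x_\pm\triangleq\Big(\sqrt{p(1-\beta)}\pm\sqrt{\beta(1-p)}\Big)^2,\qquad \tau_t(p)\triangleq\frac{(t+1)p}{t-1+2p},$$

$$J_p(x)\triangleq\int_{x_+}^{\max\{x,x_+\}}\frac{\sqrt{(u-x_+)(u-x_-)}}{2u(1-u)}\,du,\qquad 
\Psi(\beta,t)\triangleq\sup_{0<p<1-\beta}J_p\big(\tau_t(p)\big).$$

We use the formula for $\tau_t$ on all of $[0,1]$.

**Theorem 2.** *Fix $a\ge0$, $\ell>0$, $t>1$ and $\beta\in(0,1)$. Let $d\to\infty$ and $b/d\to\beta$ in either of the following settings:*

1. *$a>0$, $d=n$, $m=o(n)$ and $\mu=2at+L$;*
2. *$a=0$, $d=m$, $\log n=o(m)$ and $\mu=\ell t$.*

*The least $N$ for which some $(N,b)$-relaxation is exact at $\mu$ equals*

$$\exp\big(d\,\Psi(\beta,t)+o(d)\big).$$

*Moreover, $\Psi(\beta,t)>0$ if and only if $t<\theta(\beta)$.*

The proofs of all three statements are given in Section 5.

### 3.1 Sequential Penalized Relaxation

The sequential scheme of [Zohrizadeh *et al.*, 2019] solves (2), moves $\check P$ to the solution, and repeats. For $\mu>4a+\ell$, Proposition 1 applied to the SDP relaxation shows that the penalized objective has a unique minimizer on the manifold. All exact relaxations therefore produce the same manifold iterates, and moving a spectral distance $D$ takes at least $\mu D/(2L)$ rounds.

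Theorem 1 thus limits the speed of any scheme whose weight guarantees exactness on $\mathcal F(a,\ell)$. For fixed $a>0$ and $\ell$, with $m=o(n)$ and $\log N\ll b\le n$, a unit distance takes $\Omega(\sqrt{n/b})$ rounds.

## 4 Examples

### 4.1 Example I: Dimensionality Reduction

Max-min discriminant analysis has the objective $F(P,X)=\max_{i<j}\{-\langle A^{ij},X\rangle\}$. After scaling so that $\|A^{ij}\|\le1$, it belongs to $\mathcal F(1,\ell)$ for every $\ell>0$. Let $m=o(n)$ and $\ell\to0$. With polynomially many blocks of order $\beta n$, the optimal weight for this class tends to

$$2+\sqrt\beta+1/\sqrt\beta.$$

This is $4$ at full order, $4.5$ for blocks of order $n/4$, and $12.1$ for blocks of order $n/100$. With blocks of order $n/4$, lowering the weight to $4.4$ requires exponentially many of them.

### 4.2 Example II: The Convex Quadratic Relaxation

The cheaper relaxation of [Zohrizadeh *et al.*, 2019] uses the cones defined by $H_{ii}+H_{jj}\ge2|H_{ij}|$. Their duals consist of the diagonally dominant matrices with non-negative diagonal. If $W\in\mathbb S_d$ and $\|W\|\le1$, every row of $W$ has $\ell_1$ norm at most $\sqrt d$. Hence $\mathcal B_d(\sqrt d)$ lies in the dual cone, and Proposition 1 gives exactness for

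$$\mu>2a\sqrt n+L\sqrt m. \tag{5}$$

**Corollary 1.** *No second-order cone relaxation of polynomial size improves on (5) by more than a factor $O(\sqrt{\log n})$.*

*Proof.* We may assume $N\ge n^4$. Write $\mu^\star(N,1)=\eta\,(2a\sqrt n+L\sqrt m)/\sqrt{\log n}$, and suppose that $\eta\to0$ along a subsequence. An $(N,1)$-relaxation is also an $(N,b)$-relaxation for $b=\lceil\eta^{-1}\log n\rceil$. Apply (4a), using $\theta(\beta)\ge1/(2\sqrt\beta)$, $L\ge2a$ and $\sqrt n\le\sqrt{n-m}+\sqrt m$. This gives $\eta\ge c\sqrt\eta$, a contradiction. □

**Remark 2.** *Theorem 1 of [Zohrizadeh et al., 2019] states a threshold in Frobenius norms with no dimension factor. For the convex quadratic relaxation, such a factor is needed. Take $m=1$, $\check P=e_1$, the redundant constraint $\langle e_2,P\rangle\le2$, and the objective $\langle M,X\rangle$, where*

$$M=e_2u^\top+ue_2^\top,\qquad u=(n-2)^{-1/2}\textstyle\sum_{j\ge3}e_j.$$

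*The stated threshold is then $676$. At $\mu=677$, every manifold point has penalized value at least $-678$. The relaxed point $P=0$, $X=e_2e_2^\top-\frac12\sqrt{n-2}\,M$ is feasible and has value $-\sqrt{n-2}$, which is smaller for large $n$.*

## 5 Proofs

We first prove five lemmas. The first is an identity used in both the upper and the lower bounds.

**Lemma 1.** *Suppose that $Q\in\mathcal S_{n,m}$, $M\in\mathbb S_n$ and $\Lambda\in\mathbb S_m$ satisfy*

$$\mu\check P-G-2MQ=Q\Lambda. \tag{6}$$

*Put $\Delta=P-Q$ and $\phi(P,X)=\langle M,X-QQ^\top\rangle+\langle G-\mu\check P,\Delta\rangle$. If $\operatorname{tr}X=m$, then for every $s\in\mathbb R$,*

$$\begin{aligned}\phi(P,X)={}&\langle M+sI,\,X-PP^\top\rangle+\langle\tfrac12\Lambda-sI,\,I-P^\top P\rangle\\&+\langle M,\Delta\Delta^\top\rangle+\tfrac12\langle\Lambda,\Delta^\top\Delta\rangle.\end{aligned} \tag{7}$$

*If $\|M\|\le a$ and $\|\Lambda-\mu I\|\le L$, the second line is at least $\frac12(\mu-4a-\ell)\|\Delta\|_F^2$.*

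*Proof.* The terms in $s$ cancel. The terms in $M$ sum to $\langle M,X-QQ^\top\rangle-2\langle MQ,\Delta\rangle$, and those in $\Lambda$ sum to $-\langle Q\Lambda,\Delta\rangle$. Now use (6). The last claim follows from $M\succeq-aI$ and $\Lambda\succeq(\mu-L)I$. □

The next lemma removes the auxiliary variables.

**Lemma 2.** *Suppose that an $(N,b)$-relaxation is exact at $\mu>4a+\ell$, and let $0<\varepsilon<\ell$. There is a list of at most $(b+1)N$ subspaces of $\mathbb R^{(n-m)\times m}$, each of dimension at most $b$, that generates all the forms*

$$Y\mapsto\mu\|Y\|_F^2+2a\langle Y,W_1Y\rangle+(L-\varepsilon)\langle Y,YW_2\rangle \tag{8}$$

*with $W_1\in\mathbb S_{n-m}$, $W_2\in\mathbb S_m$ and $\|W_1\|,\|W_2\|\le1$.*

*Proof.* Replace $\mathcal A$ by the affine hull of the lifted feasible set, and let $z_0$ be a relative interior point of that set. Then $\ker K_j(z_0)\subseteq\ker K_j(z)$ for all feasible $z$, hence for all $z\in\mathcal A$. Compressing each block to the range of $K_j(z_0)$, we may assume strict feasibility.

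Choose a semialgebraic map $P\mapsto z(P)$ that assigns to each $P\in\mathcal S_{n,m}$ a feasible lift of $(P,PP^\top)$. The maps $R_j(P)=K_j(z(P))^{1/2}$ are semialgebraic, so they are $C^1$ on a dense open subset of the manifold [Bochnak *et al.*, 1998]. Fix $Q$ in this subset with $\mu\|Q-\check P\|\le\varepsilon$, and complete it to an orthogonal matrix $[Q\ Q_\perp]$. Let $R_j'(Y)$ be the derivative of $R_j$ at $Q$ in the tangent direction $Q_\perp Y$.

For each block $j$ and column index $i$, let $E_{ji}$ be the space of linear forms

$$Y\mapsto w^\top R_j'(Y)e_i,\qquad w\in\ker R_j(Q).$$

If $R_j(Q)\ne0$, its dimension is at most $b$. If $R_j(Q)=0$, then $R_j'=0$ because $R_j\succeq0$ near $Q$, so $E_{ji}=\{0\}$. These spaces do not depend on $W_1,W_2$.

Given $W_1,W_2$, set

$$M=aQ_\perp W_1Q_\perp^\top-aQW_2Q^\top,\qquad G=\mu(\check P-Q)-(\ell-\varepsilon)QW_2.$$

The function $\langle G,P\rangle+\langle M,X\rangle$ belongs to $\mathcal F(a,\ell)$, and (6) holds with $\Lambda=\mu I+(L-\varepsilon)W_2$. By Lemma 1, $\phi(P,PP^\top)\ge0$ on the manifold, with equality at $Q$. Exactness gives $\min_{\mathcal R}\phi=0$. Strong duality then provides $B_j\succeq0$ with $\phi=\sum_j\langle B_j,K_j\rangle$ on $\mathcal A$. Therefore

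$$\phi(P,PP^\top)=\sum_j\|B_j^{1/2}R_j(P)\|_F^2\qquad(P\in\mathcal S_{n,m}). \tag{9}$$

Setting $P=Q$ shows that the rows of $B_j^{1/2}$ lie in $\ker R_j(Q)$.

Evaluate (9) along a manifold curve $P=Q+\eta Q_\perp Y+o(\eta)$, divide by $\eta^2$, and let $\eta\to0$. By (7), the left side tends to half of (8). The right side tends to $\sum_j\|B_j^{1/2}R_j'(Y)\|_F^2$, which is a sum of squares of members of the spaces $E_{ji}$. □

Let $\nu(d,b,t)$ be the least number of subspaces of $\mathbb R^d$, of dimension at most $b$, that generate every member of $\mathcal B_d(t)$. For $b<d$, fix $V\in\mathcal S_{d,b}$ and let $\Pi$ be a uniformly random projector of rank $k$. Define

$$T\triangleq V^\top\Pi V,\qquad \lambda_k\triangleq\lambda_{\max}(T),\qquad q\triangleq\min_{1\le k<d}\Pr[\lambda_k\ge\tau_t(k/d)].$$

The law of $T$ is unchanged if instead $\Pi$ is fixed and $V$ is uniform. It is invariant under orthogonal conjugation, and $\lambda_k$ is stochastically increasing in $k$.

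**Lemma 3.** *For $1\le b<d$ and $t>1$,*

$$q^{-1}\le\nu(d,b,t)\le Cd^2\log(2b)\,q^{-1}\log(2/q).$$

*Proof.* Write $\tau=\tau_t(k/d)$. The matrix $S=(t-1)I+2\Pi$ lies in $\mathcal B_d(t)$ and satisfies $\langle S,\Pi-\tau I\rangle=0$. If a list generates $S$, one of its subspaces must contain a unit vector $v$ with $v^\top\Pi v\ge\tau$. A union bound gives $\nu\Pr[\lambda_k\ge\tau]\ge1$ for every $k$, which proves the lower bound.

For the upper bound, call $H\in\mathbb S_d$ *bad* if $\langle S,H\rangle<0$ for some $S\in\mathcal B_d(t)$. We claim that a bad $H$ fails to be positive semidefinite on a uniform $b$-dimensional subspace $E$ with probability at least $q/3600$.

This is clear if $H\prec0$. Otherwise write $H=(-H_1)\oplus H_2$ with $H_1\succ0$ of order $k$ and $H_2\succeq0$. Badness means $(t+1)\operatorname{tr}H_1>(t-1)\operatorname{tr}H_2$, or equivalently

$$\tau\,\frac{\operatorname{tr}H_1}{k}>(1-\tau)\,\frac{\operatorname{tr}H_2}{d-k}. \tag{10}$$

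Let $\Pi$ project onto the first summand. Choose $v$ uniformly among the unit vectors of $E$ that maximize $v^\top\Pi v$. By invariance under $O(k)\times O(d-k)$, we can write

$$v=\sqrt{\lambda_k}\,u_1\oplus\sqrt{1-\lambda_k}\,u_2,$$

where $u_1,u_2$ are uniform unit vectors and $\lambda_k,u_1,u_2$ are independent.

A centered Gaussian quadratic form $Z$ satisfies $\mathbb EZ^4\le15(\mathbb EZ^2)^2$. Hölder's inequality gives $\mathbb E\max\{Z,0\}=\frac12\mathbb E|Z|\ge(\mathbb EZ^2/60)^{1/2}$, and Cauchy–Schwarz then gives $\Pr[Z\ge0]\ge1/60$. Apply this to the traceless parts of $H_1$ and $-H_2$. Each of the events

$$u_1^\top H_1u_1\ge\frac{\operatorname{tr}H_1}k,\qquad u_2^\top H_2u_2\le\frac{\operatorname{tr}H_2}{d-k}$$

has probability at least $1/60$. Together with $\lambda_k\ge\tau$ and (10), they imply $v^\top Hv<0$. This proves the claim.

Semidefiniteness of $H$ on a given $E$ is decided by the signs of the coefficients of a characteristic polynomial. These are $b$ polynomials in $H$ of degree at most $b$. By the sign-pattern bound of [Warren, 1968], the family of sets $\{E\mid H|_E\not\succeq0\}$ has VC dimension at most $Cd^2\log(2b)$.

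In a family of VC dimension $D$, some $CD\epsilon^{-1}\log(2/\epsilon)$ points meet every set of probability at least $\epsilon$ [Haussler and Welzl, 1987]. Taking $\epsilon=q/3600$ gives a list of the stated size such that no bad $H$ is positive semidefinite on all its members. The matrices generated by this list form a closed cone, being a finite sum of closed subcones of $\mathbb S_d^+$. By separation, this cone contains $\mathcal B_d(t)$. □

We use the following known facts about $T$, whose nontrivial eigenvalues form a real Jacobi ensemble. Let $b/d\to\beta\in(0,1)$ and $k/d\to p\in(0,1-\beta)$. The spectral distribution of $T$ converges in probability to a law with right endpoint $x_+$ [Wachter, 1980]. Its Stieltjes transform is

$$g(x)=\frac1{2\beta}\left[\frac{1-p-\beta}{1-x}-\frac{p-\beta}x-\frac{\sqrt{(x-x_+)(x-x_-)}}{x(1-x)}\right],\quad x_+\le x<1. \tag{11}$$

The large deviations of the top eigenvalue are governed by the effective potential of this law [Forrester, 2012; Gamboa *et al.*, 2016]. In our normalization,

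$$\lambda_k\to x_+\ \text{in probability},\qquad -\tfrac1d\log\Pr[\lambda_k\ge x]\to J_p(x)\quad(0<x<1). \tag{12}$$

This is often stated for Jacobi exponents exactly proportional to the number of eigenvalues. Convergent ratios suffice, because the rate is continuous and the top eigenvalue is stochastically monotone in $k$ and, by the FKG inequality, in each exponent.

**Lemma 4.** *Let $b\to\infty$, $b/d\to\beta\in[0,1)$ and $r=\sqrt{b/d}$.*

*(a) If $t=(1+\varepsilon)\theta(b/d)$ with $\varepsilon>0$ fixed, then $q\to1$.*

*(b) If $\beta>0$ and $t>1$ is fixed, then $-\frac1d\log q\to\Psi(\beta,t)$. This limit is positive exactly when $t<\theta(\beta)$.*

*(c) Let $k/d\to(1-\sqrt\beta)/2$, and put $B=(T-\frac kdI)/r$. If $U\in\mathbb S_b$ is a deterministic projector of rank $o(b)$, then $\lambda_{\max}(B+\frac12U)\le1+o(1)$ in probability.*

*Proof.* To estimate $q$, it suffices to treat an arbitrary sequence of ranks $k$, and we may pass to subsequences.

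*Parts (a) and (b) for $\beta>0$.* Let $k/d\to p$. If $p=0$, then $\tau_t(k/d)\to0$, while $\lambda_k$ dominates $\lambda_1$, which tends to $\beta$. If $p>1-\beta$, the two subspaces intersect and $\lambda_k=1$. If $p=1-\beta$, monotonicity in $k$ gives $\lambda_k\to1$, while $\tau_t(k/d)$ stays away from one. In these three cases $\Pr[\lambda_k\ge\tau_t(k/d)]\to1$. For all other $p$, (12) applies. This proves the limit in (b).

Now write $p=\sin^2\alpha$, $\tau_t(p)=\sin^2\alpha'$ and $\beta=\sin^2\omega$ with acute angles. Then $x_+=\sin^2(\alpha+\omega)$ and $\tan\alpha'=\sqrt{(t+1)/(t-1)}\,\tan\alpha$. Hence

$$\sin(\alpha'-\alpha)=\big(t-\sqrt{t^2-1}\big)\sin(\alpha'+\alpha).$$

The maximum of the left side over $\alpha$ is $t-\sqrt{t^2-1}$. This decreases in $t$ and equals $\sqrt\beta$ at $t=\theta(\beta)$. Thus $\tau_t(p)>x_+$ for some $p<1-\beta$ exactly when $t<\theta(\beta)$. If $t>\theta(\beta)$, then $\tau_t(p)<x_+$ for all such $p$. Both parts follow from (12).

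*Part (a) for $\beta=0$.* Here let $p=k/d$. We can write

$$T=(S_1+S_2)^{-1/2}S_1(S_1+S_2)^{-1/2},$$

where $S_1,S_2$ are independent Wishart matrices of order $b$ with $k$ and $d-k$ degrees of freedom. Below, matrix errors are in spectral norm and in probability. In particular, $(S_1+S_2)/d=I+o(1)$.

Suppose first that $k/b\to\infty$ and $(d-k)/b\to\infty$. The spectral distribution of $(S_1-kI)/\sqrt{kb}$ tends to the semicircle law on $[-2,2]$ [Bai and Yin, 1988], and its norm is at most $2+o(1)$ [Davidson and Szarek, 2001]. Its ordered eigenvalues are therefore uniformly close to those of a normalized matrix from the Gaussian orthogonal ensemble (GOE). Giving the two matrices the same uniform eigenvectors couples them with error $o(1)$. The same holds independently for $S_2$. Since

$$S_1-p(S_1+S_2)=(1-p)(S_1-kI)-p\big(S_2-(d-k)I\big),$$

we obtain

$$T-pI=r\sqrt{p(1-p)}\,\big(\Gamma+o(1)\big), \tag{13}$$

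where $\Gamma$ is a GOE matrix with limiting spectrum $[-2,2]$. On the other hand,

$$\tau_t(p)-p=\frac{2p(1-p)}{t-1+2p}\le\frac{\sqrt{p(1-p)}}{t-1}=\frac{2+o(1)}{1+\varepsilon}\,r\sqrt{p(1-p)}.$$

So $\lambda_k\ge\tau_t(p)$ with probability tending to one.

For the remaining ranks, note that $t\to\infty$ gives $\tau_t(p)\sim p$ and $1-\tau_t(p)\sim1-p$. If $k=O(b)$, the Marchenko–Pastur edge gives $d\lambda_k\sim(\sqrt k+\sqrt b)^2\ge k+b$. If $b\le d-k=O(b)$, it gives

$$d(1-\lambda_k)=(\sqrt{d-k}-\sqrt b)^2+o(b)\le d-k-b+o(b).$$

If $d-k<b$, then $\lambda_k=1$. The conclusion holds in each case.

*Part (c).* Suppose $\beta=\rho^2>0$, so that $p=(1-\rho)/2$. Then $x_+=p+\rho$, and (11) gives $g(x_+)=2/\rho$. Thus $\lambda_{\max}(B)\to1$, and the limiting Stieltjes transform of $B$ equals $2$ at the point $1$. For $\beta=0$, both statements follow from (13), since the limit is the semicircle law on $[-1,1]$.

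Fix $\delta>0$ and put $R=((1+\delta)I-B)^{-1}$. With probability tending to one, $0\prec R\preceq(2/\delta)I$. Also, $\frac1b\operatorname{tr}R$ converges to a number strictly less than $2$. Conditional on its eigenvalues, $R$ has uniform eigenvectors. Concentration on the sphere, applied to a net of $9^{\operatorname{rank}U}=e^{o(b)}$ unit vectors in the range of $U$, gives

$$\big\|URU-\tfrac1b(\operatorname{tr}R)\,U\big\|\to0.$$

Hence $\|URU\|\le2$ with probability tending to one. This is equivalent to $\frac12U\preceq R^{-1}$, as required. □

The next lemma explains why the two costs in (4a) add. Each of its two terms can be close to one, so the triangle inequality would only bound their sum by two.

**Lemma 5.** *Let $b\to\infty$. For $i=1,2$, suppose $b/d_i\to\beta_i\in[0,\infty]$, and put $r_i=\sqrt{b/d_i}$. Let $k_i=\lfloor d_i(1-r_i)/2\rfloor$ if $\beta_i<1$, and $k_i=0$ otherwise. Let $\Pi_i\in\mathbb S_{d_i}$ be independent uniform projectors of rank $k_i$, and set*

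$$p_i=k_i/d_i,\qquad A_i=(\Pi_i-p_iI)/r_i.$$

*For fixed $\delta>0$ and large $b$, every nonzero subspace $E\subseteq\mathbb R^{d_1\times d_2}$ of dimension at most $b$ satisfies*

$$\Pr\Big[\max_{Y\in E,\ \|Y\|_F=1}\big\{\langle Y,A_1Y\rangle+\langle Y,YA_2\rangle\big\}>1+\delta\Big]\le4e^{-c\delta^2b}.$$

*Proof.* A $\kappa$-Lipschitz function on $SO(d)$, with the Frobenius metric, deviates from its mean by more than $\delta$ with probability at most $2e^{-cd\delta^2/\kappa^2}$ [Meckes, 2019]. The matrix $A_i$ is a $(2/r_i)$-Lipschitz function of a uniform rotation, and $d_ir_i^2=b$. Applying the bound to one rotation at a time gives

$$\Pr[|f-\mathbb Ef|>\delta]\le4e^{-c\delta^2b} \tag{14}$$

for every $f(A_1,A_2)$ that is 1-Lipschitz in each argument in spectral norm. It therefore suffices to show, for an arbitrary sequence of subspaces $E$, that the maximum is at most $1+o(1)$ in probability.

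Let $\{Y_u\}$ be an orthonormal basis of $E$. Let $U_1$ and $U_2$ be the spectral projectors of $\sum_uY_uY_u^\top$ and $\sum_uY_u^\top Y_u$, respectively, for the eigenvalues exceeding $\sqrt b$. Both sums have trace at most $b$, so both projectors have rank at most $\sqrt b$. We claim that, in probability and uniformly over unit $Y\in E$,

$$\langle Y,A_1Y\rangle\le\|YU_2\|_F^2-\tfrac12\|U_1YU_2\|_F^2+o(1). \tag{15}$$

This is immediate if $k_1=0$, so assume $\beta_1<1$. With $\tilde Y=Y(I-U_2)$, we have

$$\langle Y,A_1Y\rangle=\langle YU_2,A_1YU_2\rangle+\langle\tilde Y,A_1\tilde Y\rangle.$$

*The first term.* Let $\{f_j\}$ be an orthonormal basis of the range of $U_2$. For each $j$, the vectors $Yf_j$ with $Y\in E$, together with the range of $U_1$, lie in a fixed subspace of dimension $b+\lfloor\sqrt b\rfloor$. Apply Lemma 4(c) in that dimension, followed by (14). For each fixed $\eta>0$, with probability at least $1-4e^{-c\eta^2b}$, all vectors $v$ in that subspace satisfy

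$$v^\top A_1v\le(1+\eta)\|v\|^2-\tfrac12\|U_1v\|^2.$$

Take a union bound over the at most $\sqrt b$ indices $j$, and sum with $v=Yf_j$. This bounds the first term by the right side of (15).

*The second term.* For $A\in\mathbb S_{d_1}$, let $\Phi(A)$ be the matrix with entries $\langle\tilde Y_u,A\tilde Y_v\rangle$. We must show $\|\Phi(A_1)\|\to0$. Let $\Gamma\in\mathbb S_{d_1}$ be a GOE matrix with off-diagonal variance one. For a unit vector $x$ and $\tilde Y=\sum_ux_u\tilde Y_u$,

$$\mathbb E\|\Phi(\Gamma)x\|^2\le2\sum_u\|\tilde Y_u\tilde Y^\top\|_F^2\le2\sqrt b,$$

because $\sum_u\tilde Y_u^\top\tilde Y_u\preceq\sqrt b\,I$. A centered symmetric Gaussian matrix $Z$ of order at most $b$ satisfies $\mathbb E\|Z\|\le(2\|\mathbb EZ^2\|\log2b)^{1/2}$ [Tropp, 2015b]. Hence $\mathbb E\|\Phi(\Gamma)\|\le2b^{1/4}\sqrt{\log2b}$.

Realize $\Pi_1$ as the projector onto the top $k_1$ eigenvectors of $\Gamma$, and let $\gamma$ be the expected average of the corresponding eigenvalues. Since $k_1\le d_1/2$, the semicircle law gives $\gamma\ge\frac12\sqrt{d_1}$ for large $d_1$. Orthogonal invariance and $\mathbb E\operatorname{tr}\Gamma=0$ give

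$$\mathbb E[\Gamma\mid\Pi_1]=\frac{\gamma r_1}{1-p_1}A_1,\qquad\text{where}\quad\frac{\gamma r_1}{1-p_1}\ge\frac{\sqrt b}2.$$

By Jensen's inequality, $\mathbb E\|\Phi(A_1)\|\le4b^{-1/4}\sqrt{\log2b}\to0$. This proves (15).

Finally, add (15) to its transposed counterpart for $A_2$. Apart from $o(1)$, the right sides sum to

$$\|YU_2\|_F^2+\|U_1Y\|_F^2-\|U_1YU_2\|_F^2=1-\|(I-U_1)Y(I-U_2)\|_F^2\le1.\qquad\square$$

*Proof of Proposition 1.* Consider the compact convex set of triples $(Y,G,M)$ with $\|Y\|\le1$, $\|G\|\le\ell$ and $\|M\|\le a$. On this set, the singular values of $\mu\check P-G-2MY$ lie in $[\mu-L,\mu+L]$. They are positive, so the orthonormal polar factor is continuous. Kakutani's theorem applies to the correspondence

$$(Y,G,M)\mapsto\{\operatorname{polar}(\mu\check P-G-2MY)\}\times\partial F(Y,YY^\top).$$

A fixed point gives $Q\in\mathcal S_{n,m}$ and $(G,M)\in\partial F(Q,QQ^\top)$ that satisfy (6), with $\Lambda$ symmetric and $\|\Lambda-\mu I\|\le L$.

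Take $s=at_1$ in (7). The assumptions give

$$M+sI\in a\mathcal B_n(t_1)\subseteq\mathcal D^*,\qquad \tfrac12\Lambda-sI\in\tfrac L2\mathcal B_m(t_2)+\mathbb R_+I\subseteq\mathcal C^*.$$

Hence $\phi(P,X)\ge\frac12(\mu-4a-\ell)\|P-Q\|_F^2$ on the set (3). By convexity, the objective of (2) at $(P,X)$ exceeds its value at $(Q,QQ^\top)$ by at least $\phi(P,X)$. This proves exactness and uniqueness of $P$. The distance bound follows from

$$\mu(\check P-Q)=G+2MQ+Q(\Lambda-\mu I).\qquad\square$$

*Proof of Theorem 1.* The assumptions imply $b\to\infty$. By passing to subsequences, we may assume that $b/n$, $b/m$ and $b/(n-m)$ converge in $[0,\infty]$.

For (4b), fix $\varepsilon>0$. For $d\in\{n,m\}$, put $t=(1+\varepsilon)\theta(b/d)$. If $b\ge d$, one subspace generates $\mathcal B_d(t)$. If $\lim b/d<1$, Lemmas 3 and 4(a) give $\nu(d,b,t)\le Cd^2\log d$. If $b/d\to1$, the same bound follows by using subspaces of dimension $\lfloor\beta'd\rfloor$, where $\beta'<1$ and $\theta(\beta')<1+\varepsilon$.

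Remark 1 now gives a relaxation with at most $Cmn^2\log n\le N$ blocks. By Proposition 1, it is exact at $(1+\varepsilon)[2a\theta(b/n)+L\theta(b/m)]$.

For (4a), suppose that an $(N,b)$-relaxation is exact at $\mu>4a+\ell$. Fix $\delta\in(0,1)$, and apply Lemma 2 with $\varepsilon=\delta\ell$. Set

$$(d_1,d_2)=(n-m,m),\qquad(w_1,w_2)=(2a,\,L-\delta\ell).$$

Since $4(b+1)Ne^{-c\delta^2b}\to0$, Lemma 5 provides projectors $\Pi_1,\Pi_2$ for which

$$\mathcal T=(1+\delta)I-A_1\otimes I-I\otimes A_2$$

is positive semidefinite on every subspace in the list. With $W_i=2\Pi_i-I$, that list generates

$$\mathcal H=\mu I+w_1W_1\otimes I+w_2I\otimes W_2.$$

Hence $\operatorname{tr}(\mathcal H\mathcal T)\ge0$. We have $\operatorname{tr}A_i=0$, $\operatorname{tr}W_i=d_i(2p_i-1)$ and $\operatorname{tr}(W_iA_i)=2d_ip_i(1-p_i)/r_i$. Dividing by $d_1d_2$ gives

$$(1+\delta)\Big[\mu-\sum_iw_i(1-2p_i)\Big]\ge\sum_iw_i\,\frac{2p_i(1-p_i)}{r_i}.$$

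Because $p_i\le1/2$, it follows that

$$(1+\delta)\mu\ge\sum_iw_i\Big[1-2p_i+\frac{2p_i(1-p_i)}{r_i}\Big].$$

If $\beta_i<1$, the bracket is asymptotic to $r_i+(1-r_i^2)/(2r_i)=\theta(b/d_i)$. Otherwise it equals one, and $\theta(b/d_i)\to1$. Since $w_2\ge(1-\delta)L$ and $\delta$ is arbitrary, (4a) follows.

Finally, $\log\theta(\beta)$ is a $\frac12$-Lipschitz function of $\log\beta$, so the bounds agree when $m=o(n)$. They plainly agree when $a=0$. □

*Proof of Theorem 2.* By Lemmas 3 and 4(b),

$$\tfrac1d\log\nu(d,b,t)\to\Psi(\beta,t), \tag{16}$$

and this limit is positive exactly when $t<\theta(\beta)$.

In the first setting, $m\le b$ for large $n$. Proposition 1 with $(t_1,t_2)=(t,1)$ gives an exact relaxation with $m\,\nu(n,b,t)+n$ blocks. In the second setting, take $\mathcal D=\mathbb S_n$ and $t_2=t$, which uses $n\,\nu(m,b,t)$ blocks. Both counts are $\exp(d\Psi(\beta,t)+o(d))$.

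Conversely, apply Lemma 2 and restrict (8) to matrices $Y=xy^\top$ with one factor fixed. The restricted forms are generated by the projections of the subspaces in the list. In the first setting, fix a unit vector $y$ and take $W_2=-I$. In the second, fix a unit vector $x$. These choices give, respectively,

$$(b+1)N\ge\nu\Big(n-m,\,b,\,t+\frac\varepsilon{2a}\Big),\qquad (b+1)N\ge\nu\Big(m,\,b,\,\frac{t\ell}{\ell-\varepsilon}\Big).$$

Apply (16) and let $\varepsilon\to0$. As a supremum of continuous functions, $\Psi$ is lower semicontinuous in $t$. Therefore $\liminf\frac1d\log N\ge\Psi(\beta,t)$. □

## 6 Conclusions

At polynomial size, and for blocks of superlogarithmic order, the best exact penalty is governed by the ratio of the arithmetic to the geometric mean of the block order and the dimension. The two non-convex equations contribute additively, and auxiliary variables give no asymptotic gain over relaxing each equation on random subspaces.

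The sharp constant remains open when $a>0$ and $m$ is proportional to $n$, where (4a) and (4b) can differ, and the square case $m=n$ is not covered. The lower bounds apply to any larger problem class, including classes with side constraints, but our upper bounds do not treat such constraints. Relaxations adapted to a particular objective, for example to its sparsity pattern, lie outside the model.

## References

[Bai and Yin, 1988] Z. D. Bai and Y. Q. Yin. Convergence to the semicircle law. *Ann. Probab.*, 16, 1988.

[Baik *et al.*, 2005] J. Baik, G. Ben Arous, and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 33, 2005.

[Benaych-Georges and Nadakuditi, 2011] F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 227, 2011.

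[Bochnak *et al.*, 1998] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[Davidson and Szarek, 2001] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*, 2001.

[Fawzi, 2021] H. Fawzi. On polyhedral approximations of the positive semidefinite cone. *Math. Oper. Res.*, 46, 2021.

[Forrester, 2012] P. J. Forrester. Large deviation eigenvalue density for the soft edge Laguerre and Jacobi β-ensembles. *J. Phys. A*, 45, 2012.

[Gamboa *et al.*, 2016] F. Gamboa, J. Nagel, and A. Rouault. Sum rules via large deviations. *J. Funct. Anal.*, 270, 2016.

[Gouveia *et al.*, 2013] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38, 2013.

[Haussler and Welzl, 1987] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 2, 1987.

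[Li and Shu, 2026] G. Li and K. Shu. Bounds on the semidefinite programming complexity of the Euclidean ball. arXiv:2609.21089, 2026.

[Madani *et al.*, 2022] R. Madani, M. Ashraphijuo, M. Kheirandishfard, and A. Atamtürk. Parabolic relaxation for quadratically-constrained quadratic programming, Part I. arXiv:2208.03622, 2022.

[Meckes, 2019] E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[Scheiderer, 2021] C. Scheiderer. Second-order cone representation for convex sets in the plane. *SIAM J. Appl. Algebra Geom.*, 5, 2021.

[Song and Parrilo, 2023] D. Song and P. A. Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. *Math. Program.*, 198, 2023.

[Tang *et al.*, 2026] T. Tang, Y. Khoo, Z. Lai, and L.-H. Lim. Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time. arXiv:2611.37748, 2026.

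[Tropp, 2015a] J. A. Tropp. Integer factorization of a positive-definite matrix. *SIAM J. Discrete Math.*, 29, 2015.

[Tropp, 2015b] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8, 2015.

[Wachter, 1980] K. W. Wachter. The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.*, 8, 1980.

[Warren, 1968] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.

[Zheng *et al.*, 2021] T. Zheng, J. Guthrie, and E. Mallada. Inner approximations of the positive-semidefinite cone via Grassmannian packings. arXiv:2105.12021, 2021.

[Zohrizadeh *et al.*, 2019] F. Zohrizadeh, M. Kheirandishfard, F. Kamangar, and R. Madani. Non-smooth optimization over Stiefel manifolds with applications to dimensionality reduction and graph clustering. In *IJCAI*, 2019.
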